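# The Convergence Rate of Trimmed Persistence Diagrams: A Moment Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the rate $(\log N/N)^{1/b}$ stated by Mahato and Dhar for the persistence diagram of a trimmed sample of size $N$. One moment inequality replaces the net, the packing estimate, the union bound and the tail integration. The original proof uses two conditions that are missing from the statement, and a counterexample on an interval shows that the statement as printed is false. With those two conditions, the rate is proved for every $b>0$ with an explicit constant, and the first of them suffices when $b\ge1$. The printed hypotheses also suffice outside a degenerate case, but only because the coupling assumption then rules out trimming.

## 1 Introduction

Persistent homology summarizes the shape of a point cloud across scales, and a few outliers can change that summary completely. Mahato and Dhar (2025), abbreviated MD below, propose to remove the observations with the largest and the smallest average distances to the others before computing it. Their Theorem 1 asserts that the resulting diagram is within expected bottleneck distance $C(\log N/N)^{1/b}$ of its population version. Here $N$ is the number of retained observations, and $b$ is the exponent in a lower bound on the mass of balls. Our purpose is to prove this bound as simply as possible and to identify the hypotheses it needs.

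### 1.1 Literature Review and Contribution

Without trimming, the rate is due to Chazal, Glisse, Labruère and Michel (2015), who build on Cuevas and Rodríguez-Casal (2004). One constructs a net, bounds its size by packing, takes a union bound over empty balls and integrates the resulting tail. MD follow this route, and Taupin (2026, Appendix A.2) obtains explicit moment bounds from the same tail estimate. The shortest version known to us is that of Reznikov and Saff (2016, Theorem 2.1). It uses a net at one scale and bounds the error on the exceptional event by the diameter.

Our proof uses no net. The distance to the sample is a Lipschitz function, so a power of its maximum is bounded by an integral, whose expectation is bounded by a moment of the exponential distribution. This calculation is the same for every $b>0$ and every $N\ge2$.

The ingredients are familiar. Passing from a small uncovered volume to a complete covering goes back at least to Rogers (1957). Integral norms of the distance function are studied alongside the covering radius by Krieg and Sonnleitner (2020) and by Zhigljavsky and Noonan (2022). Taking a moment of logarithmic order is a standard way to bound a maximum. Theorem 2 below uses the classical fact that equal success probabilities maximize the variance of a Bernoulli sum with given mean (see Hoeffding, 1956). Our contribution is the short assembly of these ideas and the analysis of MD's hypotheses.

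### 1.2 Challenges

Trimming makes the retained observations dependent, and MD assume that they can be coupled with an independent surrogate sample. Two difficulties remain.

First, the assumption does not relate the surrogate to the trimmed population support. As a result **the theorem as printed is false** (Proposition 1), and we must prove it with the conditions that its original proof uses.

Second, the coupling error may be of order $\log N/N$, which exceeds the claimed rate when $b<1$. In MD this error enters (4.18) through $\int^\infty\delta_ns^{-b}\,ds$. That integral diverges when $b\le1$ and $\delta_n>0$, and it is omitted from their (4.19). Proposition 2 shows that the obstruction for $b<1$ is real.

### 1.3 Organization

Sections 2 and 3 fix the notation and define the estimator. Section 4 states the assumptions and results, and Section 5 concludes. The proofs are in the Appendix, where Section A.1 contains the entire proof of the main theorem.

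## 2 Background

### 2.1 Metric and Probabilistic Framework

Let $(\mathcal M,d)$ be a compact metric space with open balls $B_r(x)$, and put $\Delta=\max(1,\operatorname{diam}\mathcal M)$. Fix $a,b>0$ and $\varepsilon_0\in(0,1)$. Call a probability measure $\nu$ *standard on* a compact set $A$ if $\nu(A)=1$ and
$$\nu(B_r(x))\ge\min(1,ar^b)\qquad(x\in A,\ 0<r<\varepsilon_0).$$
The mass of a ball increases with its radius. Hence, with $a_*=\min(1,a\varepsilon_0^b)/\Delta^b$, such a measure satisfies
$$\nu(B_r(x))\ge a_*r^b\qquad(x\in A,\ 0<r\le\operatorname{diam}A).\tag{1}$$

### 2.2 Persistence Diagrams and Stability

The Vietoris–Rips complex of $A\subset\mathcal M$ at scale $\varepsilon$ consists of the finite subsets of diameter at most $2\varepsilon$. Write $\mathrm{Dgm}_k(A)$ for the degree-$k$ persistence diagram of this filtration, $W_\infty$ for the bottleneck distance and $d_H$ for the Hausdorff distance.

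As in MD, the only topological input is the deterministic stability theorem. For nonempty compact $A,A'\subset\mathcal M$, the diagrams are well defined and
$$W_\infty\big(\mathrm{Dgm}_k(A),\mathrm{Dgm}_k(A')\big)\le d_H(A,A').\tag{2}$$
See Chazal, de Silva and Oudot (2014, Proposition 5.1 and Theorem 5.2), whose scale parameter is twice ours.

## 3 Methodology

### 3.1 The Trimmed Sample

Let $X_1,\dots,X_n$ be i.i.d. with law $\mathbb P$, and fix $\alpha_1,\alpha_2\in[0,1/2)$. Put
$$g(x)=\frac1n\sum_{i=1}^nd(x,X_i).$$
Rank the observations by $g(X_i)$, breaking ties by index. This is the ranking by average pairwise distance. Remove the $\lfloor\alpha_1n\rfloor$ highest and the $\lfloor\alpha_2n\rfloor$ lowest observations. Denote the rest by $Y_1,\dots,Y_N$, where
$$N=n-\lfloor\alpha_1n\rfloor-\lfloor\alpha_2n\rfloor .$$
Throughout we take $N\ge2$, since the rate vanishes at $N=1$.

### 3.2 The Population Version

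Put $\bar D(x)=\mathbb E\,d(x,X_1)$. Let $F$ be the distribution function of $\bar D(X_1)$, and let $F^{-1}(u)=\inf\{t\in\mathbb R:F(t)\ge u\}$. The trimmed population support is the compact set
$$S=\{x\in\operatorname{Supp}(\mathbb P):F^{-1}(\alpha_2)\le\bar D(x)\le F^{-1}(1-\alpha_1)\}.$$
MD identify $S$ with the support of $\mathbb P(\,\cdot\mid S)$. Everything below holds with either set as the target. For a fixed $k\ge0$, the loss is
$$L_n=W_\infty\big(\mathrm{Dgm}_k(\{Y_1,\dots,Y_N\}),\mathrm{Dgm}_k(S)\big).$$

## 4 Large Sample Properties

The bound to be proved, uniformly over the distributions that satisfy the assumptions, is
$$\mathbb EL_n\le C\left(\frac{\log N}{N}\right)^{1/b}.\tag{3}$$

### 4.1 Assumptions

MD state three hypotheses.

- **(A1)** $\operatorname{Supp}(\mathbb P)$ satisfies a uniform interior ball condition and has $C^2$ boundary.
- **(A2)** $\mathbb P$ is standard on $\operatorname{Supp}(\mathbb P)$.
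- **(A3)** There is a constant $K$ such that, for each $n$, some independent $Z_1,\dots,Z_N$ satisfy
$$\delta_n:=\sum_{j=1}^N\Pr(Y_j\ne Z_j)\le K\,\frac{\log N}{N}.$$

Their proof uses two more.

- **(B1)** The law of each $Z_j$ is standard on $S$.
- **(B2)** $\mathbb P(S)\le1-\alpha_1-\alpha_2$.

**Remark 1.** Condition (B1) enters MD's proof twice. Their (4.2) considers only distances from points of $S$ to the sample, which presupposes that the sample lies in $S$. Their (4.7) applies the mass bound to each $Z_j$ at points of $S$. Condition (B2) is used in their (4.9). We shall not need (A1).

### 4.2 Main Results

Put
$$C_0=2\left(\frac{3}{a_*\min(1,b)}\right)^{1/b}.$$

**Theorem 1.** *Assume (A2), (A3) and (B1). Then, for every $k\ge0$ and $b>0$,*
$$\mathbb EL_n\le C_0\left(\frac{\log N}{N}\right)^{1/b}+\Delta\,\delta_n.\tag{4}$$
*If $b\ge1$, then (3) holds with $C=C_0+K\Delta$. If (B2) holds, then (3) holds for every $b>0$ with $C=C_0$.*

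**Sketch of the proof.** Suppose the surrogate misses a ball of radius $R$ centred in $S$. Then every point of the concentric ball of radius $R/2$ is at distance at least $R/2$ from the surrogate. We integrate a power of that distance, take expectations, and choose the power to be of order $\log N$. The coupling adds $\Delta\delta_n$. Under (B2), the central limit theorem forces $\alpha_1=\alpha_2=0$, so we may take $\delta_n=0$. The details are in Section A.1.

**Remark 2.** If the mass bound is assumed at all radii, as in Chazal et al. (2015), then $a(\operatorname{diam}A)^b\le1$ and (1) holds with $a_*=a$. In that case $C_0$ depends only on $a$ and $b$.

With a cutoff $\varepsilon_0$, dependence on $\varepsilon_0$ and on the diameter is unavoidable, even without trimming. Indeed, two points at distance $D$ with masses $w\le1/2$ and $1-w$ satisfy (A2) whenever $a\varepsilon_0^b\le w$, and they give $\mathbb EL_n\ge(1-w)^nD/4$ for $k=0$.

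The next result uses (A3) exactly as printed, with no condition on the laws of the $Z_j$.

**Theorem 2.** *Assume (A2) and (A3), and suppose that $\alpha_2<F(t)<1-\alpha_1$ for some $t$. Then $\alpha_1=\alpha_2=0$, and (3) holds for every $k\ge0$ and $b>0$ with $C=C_0$.*

The extra condition holds whenever $F$ is continuous. It can fail only if a single level set of $\bar D$ has mass at least $1-\alpha_1-\alpha_2$.

#### 4.2.1 One-sided Trimming

The proofs use the upper bounds on the proportions only through $\alpha_1+\alpha_2<1$. They therefore also cover the setting of MD's Corollary 1.1.

**Corollary 1.** *Theorems 1 and 2 remain true for $\alpha_2=0$ and any $\alpha_1\in[0,1)$.*

#### 4.2.2 The Need for Additional Conditions

In the following two statements, $\alpha_1=\alpha_2=0.4$ and $k=0$.

**Proposition 1.** *There is a distribution with support $\mathcal M=[-2,1]$ that satisfies (A1)–(A3) with $b=1$ and with i.i.d. surrogates in $S$, and for which $\mathbb EL_n\to1/2$.*

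**Proposition 2.** *For each $b<1$ there is a family of distributions on five-point spaces of diameter $3$ with the following properties. All members satisfy (A1)–(A3) and (B1) with the same $a,\varepsilon_0,K$. For some $c>0$ and all large $n$, the supremum of $\mathbb EL_n$ over the family is at least $c/n$.*

Thus the printed hypotheses do not imply consistency, and adding (B1) alone yields (3) exactly in the range $b\ge1$.

## 5 Concluding Remarks

Once the surrogate is tied to the trimmed support, the rate follows from stability and one moment inequality. Theorem 2 also shows how narrow the resulting theorem is: when $F$ is continuous, (A3) excludes every fixed positive trimming proportion. This is a limitation of the assumption, and it does not show that the estimator performs poorly for such distributions. An analysis of that case would have to control the empirical trimming thresholds directly.

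## Appendix

### A.1 Proof of Theorem 1

Let $\nu$ be the law of $Z_1$, and put
$$\rho(x)=\min_jd(x,Z_j),\qquad R=\max_{x\in S}\rho(x),\qquad V=Na_*(R/2)^b .$$
For $x\in S$, independence and (1) give $\Pr(\rho(x)\ge r)\le e^{-Na_*r^b}$ for all $r>0$. (The probability is zero when $r>\operatorname{diam}S$.) So $Na_*\rho(x)^b$ is stochastically dominated by a standard exponential variable.

By the triangle inequality, $\rho\ge R/2$ on the ball of radius $R/2$ about a point where the maximum $R$ is attained. By (1), this ball has $\nu$-mass at least $V/N$. Therefore, for every real $m\ge1$,
$$V^m\le N\int_S\big(Na_*\rho(x)^b\big)^{m-1}\,d\nu(x),\qquad\text{so that}\qquad\mathbb EV^m\le N\,\Gamma(m)\le Nm^m .$$

Take $m=(\log_2N)/\min(1,b)$. Then $m\ge\max(1,1/b)$ and $N^{1/m}\le2$. Jensen's inequality gives $\mathbb EV^{1/b}\le(2m)^{1/b}$, and since $2/\log2<3$,
$$\mathbb ER\le2\left(\frac{2m}{Na_*}\right)^{1/b}\le C_0\left(\frac{\log N}N\right)^{1/b}.$$

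The $Z_j$ lie in $S$, so $R=d_H(\{Z_1,\dots,Z_N\},S)$. By (2), $L_n\le R$ when $Y_j=Z_j$ for all $j$, and $L_n\le\Delta$ always. This proves (4). For $b\ge1$ we have $\delta_n\le K(\log N/N)^{1/b}$, which gives (3).

Finally, assume (B2), and put $\beta=1-\alpha_1-\alpha_2$. With probability at least $1-\delta_n\to1$, all the $Y_j$ lie in $S$, and then at least $N\ge\beta n$ of the $X_i$ lie in $S$. The number of such $X_i$ is binomial with success probability at most $\beta$. If $\beta<1$, the central limit theorem bounds the probability of this event by $1/2+o(1)$, a contradiction. Hence nothing is trimmed and $S=\operatorname{Supp}(\mathbb P)$. By (A2), we may apply (4) with $Z_j=X_j$ and $\delta_n=0$. $\square$

### A.2 Proof of Theorem 2

By right continuity, choose $t<s<s'<t'$ with $\alpha_2<F(t)\le F(t')<1-\alpha_1$. The functions $g$ and $\bar D$ are $1$-Lipschitz on a compact space, so the law of large numbers gives $\|g-\bar D\|_\infty\to0$ almost surely. Thus the following hold with probability tending to one:

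- more than $\alpha_2n$ observations have $\bar D\le t$;
- more than $\alpha_1n$ observations have $\bar D>t'$;
- $2\|g-\bar D\|_\infty<\min(s-t,\ s'-s,\ t'-s')$.

If $F(s)<F(s')$, put $A=\{s<\bar D\le s'\}$ and $\theta=0$. On the event above, no observation in $A$ is removed. If $F(s)=F(s')$, put $A=\{\bar D\le s\}$ and $\theta=\alpha_2$. On the event above, the observations in $A$ almost surely occupy the lowest ranks, and exactly $\lfloor\alpha_2n\rfloor$ of them are removed. In both cases, set
$$p=\mathbb P(A),\qquad u=p-\theta,\qquad v=1-\alpha_1-\alpha_2-u .$$
Then $0<u\le p$ and $0<v\le1-p$.

Let $T_n=\#\{j:Z_j\in A\}$. By (A3), with probability tending to one,
$$T_n=\#\{i:X_i\in A\}-\lfloor\theta n\rfloor .$$
Hence $\mathbb ET_n/n\to u$, and $(T_n-un)/\sqrt n$ converges in law to a normal variable of variance $p(1-p)$.

On the other hand, $T_n$ is a sum of $N$ independent Bernoulli variables. Concavity of $x(1-x)$ gives $\operatorname{Var}T_n\le\mathbb ET_n\,(N-\mathbb ET_n)/N$. Variance is lower semicontinuous under convergence in law, as one sees by applying Fatou's lemma to the squared difference of two independent copies. Therefore
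$$p(1-p)\le\frac{uv}{u+v}.$$
The right side is strictly increasing in $u$ and in $v$, and it equals $p(1-p)$ at $(u,v)=(p,1-p)$. So $u=p$ and $v=1-p$, which means $\alpha_1=\alpha_2=0$. Now apply (4) with $Z_j=X_j$. $\square$

### A.3 Proof of Proposition 1

Both counterexamples use two facts. First, the degree-zero diagrams of $\{1\}$ and $\{-1,1\}$ differ by the single point $(0,1)$, so their bottleneck distance is $1/2$. Second, the trimming rule has the following property.

$(\ast)$ *If at most $0.4n$ observations have $g<g(1)$ and at most $0.4n$ have $g>g(1)$, then every retained observation has $g=g(1)$.*

Let $\mathbb P$ spread mass $0.3$ uniformly on each of $(-2,-1)$ and $(-1,1)$, and put masses $0.05$ at $-1$ and $0.35$ at $1$. Then (A1) holds, and (A2) holds with $a=0.15$ and $b=1$.

The function $\bar D$ is strictly convex on $[-2,1]$, and
$$\bar D(1)-\bar D(-1)=2(0.3+0.05)-2(0.35)=0.$$
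So $F$ jumps from $0.3$ to $0.7$ at $\bar D(1)$, and $S=\{-1,1\}$.

By Hoeffding's inequality, the following hold outside an event of probability $O(e^{-cn})$ for some $c>0$:

- $g(-1.1)>g(1)>g(-0.9)$;
- the intervals $[-2,-0.9)$ and $(-1.1,1)$, of masses $0.365$ and $0.38$, each contain at most $0.4n$ observations;
- some observation lies in $(0,1)$.

Convexity of $g$ then gives $g>g(1)$ on $[-2,-1.1]$ and $g<g(1)$ on $[-0.9,1)$. Thus $(\ast)$ applies, and a retained $X_i\ne1$ would have to lie in $(-1.1,-0.9)$ and satisfy $g(X_i)=g(1)$.

Such a tie has probability zero. Indeed, when $X_i\in(-1.1,-0.9)$ and $X_j\in(0,1)$, the quantity $n(g(1)-g(X_i))$ equals $-2X_j$ plus a function of the other observations, and $\mathbb P$ has no atom in $(0,1)$.

Hence all $Y_j$ equal $1$ with probability $1-O(e^{-cn})$. Assumption (A3) holds with $Z_j\equiv1$ and $\delta_n=O(ne^{-cn})$, while $\mathbb EL_n\to1/2$. $\square$

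### A.4 Proof of Proposition 2

For $0<\eta\le0.01$, choose an irrational $\gamma\in(0,\eta^{3/b})$. Let $\mathcal M\subset\mathbb R$ and $\mathbb P$ be given by the table.

| Point | $-2$ | $-1-\gamma$ | $-1$ | $0$ | $1$ |
|---|---|---|---|---|---|
| Mass | $0.3$ | $0.05-\eta-\eta^3$ | $\eta^3$ | $0.3$ | $0.35+\eta$ |

All constants below are independent of $\eta$.

**Conditions (A1), (A2) and (B1).** The support is all of $\mathcal M$ and has empty boundary, so (A1) holds. Assumption (A2) holds with $a=0.03$ and any $\varepsilon_0$. Only balls about $-1$ need checking: they have mass $\eta^3\ge r^b$ when $r\le\gamma$, and they contain $-1-\gamma$ when $r>\gamma$.

We have $\bar D(1)-\bar D(0)=0.3-2\eta$ and $\bar D(-1)-\bar D(1)=4\eta$. Moreover, $x\mapsto\mathbb E|x-X_1|$ has slope at most $-0.3$ on $(-2,-1)$. Hence $F$ jumps from $0.3$ to $0.65+\eta$ at $\bar D(1)$, and $S=\{1\}$. The choice $Z_j\equiv1$ satisfies (B1).

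**Condition (A3).** Let $G$ be the event that $g(0)<g(1)<g(-2)$ and that each of $[-2,0)$ and $(-2,1)$ contains at most $0.4n$ observations. Then $\Pr(G^c)=O(e^{-cn})$, and $(\ast)$ applies on $G$. With $H=\sum_i\operatorname{sign}X_i$,
$$n\big(g(-1)-g(1)\big)=2H,\qquad n\big(g(-1-\gamma)-g(1)\big)=2H+\gamma\big(n-2\#\{i:X_i<-1\}\big).$$
The second quantity is nonzero on $G$ because $\gamma$ is irrational. So on $G$ the only value other than $1$ that can be retained is $-1$, and only when $H=0$. This gives
$$\delta_n\le n\eta^3\,\Pr\Big(\sum_{i=2}^n\operatorname{sign}X_i=1\Big)+O(ne^{-cn}).$$

The last sum can equal $1$ only if its number of nonzero terms is odd. Given that this number is $2\ell+1$, Stirling's formula shows that the conditional probability is
$$\binom{2\ell+1}{\ell}q^{\ell+1}(1-q)^\ell\asymp\frac{\big(1-(2q-1)^2\big)^\ell}{\sqrt{\ell+1}},\qquad q=\frac12+\frac{\eta}{0.7}.\tag{5}$$
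There are at least $n/2$ nonzero terms outside an event of probability $O(e^{-cn})$. Therefore
$$n\delta_n=O\big((n\eta^2)^{3/2}e^{-cn\eta^2}+n^2e^{-cn}\big)=O(1),$$
and (A3) holds with one constant $K$ for the whole family.

**The lower bound.** Take $\eta=n^{-1/2}$. The event that none of $X_2,\dots,X_n$ equals $-1$ has probability tending to one, and conditioning on it changes $q$ by $O(\eta^3)$. Under this conditioning, the number of nonzero signs is odd with probability tending to $1/2$. By (5), the probability that $-1$ is observed exactly once and $H=0$ is therefore of order $n\eta^3n^{-1/2}=1/n$. Intersecting with $G$ does not change this order.

This event depends only on how often each value is observed. Given these counts, the position of $-1$ among the observations with $g=g(1)$ is uniform. So it is retained with probability at least $N/n\ge0.2$, in which case $L_n=1/2$. Hence $\mathbb EL_n\ge c/n$ for large $n$. $\square$
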